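\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Hcal}{\mathcal H}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\N}{\mathbb N}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\DSdim}{\operatorname{DSdim}}
\newcommand{\head}{\operatorname{head}}

\title{Local Regularization Is Inconsistent in General\\and Suboptimal for Every Number of Labels}
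\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Some learnable multiclass classes are known to have no local regularizer with a PAC guarantee. We show that local regularization can fail completely on one fixed distribution. There is a class of Daniely--Shalev-Shwartz (DS) dimension one, learnable from $O(\varepsilon^{-1}\log(2/\delta))$ examples, on which every Borel local regularizer, hard or weighted, induces a learner whose risk under a single realizable distribution is exactly $1$, almost surely, at every sample size. We also determine the cost of hard local regularization when the label set is finite. For $k\ge2$ labels and DS dimension $d\ge2$, its worst-case sample complexity is
\[
\Theta\!\left(\frac{d\log(k/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).
\]
In the worst case, the best local regularizer is therefore no better than an arbitrary empirical risk minimizer, and it is suboptimal even for binary classification.
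\end{abstract}

\section{Introduction}

The DS dimension determines which multiclass problems are learnable \cite{brukhim2022,daniely2014}. A class of dimension $d$ can be learned from $O((d+\log(1/\delta))/\varepsilon)$ realizable examples, however many labels it uses \cite{pabbaraju2026}. The learners that achieve this bound orient one-inclusion hypergraphs, and it is natural to look for a simpler principle.

One candidate is local regularization, introduced by Asilis et al.\ \cite{asilis-open,asilis-regularization}. A score $\psi(h,x)$ is fixed in advance, and the label of a test point $x$ is copied from a lowest-scoring hypothesis that fits the sample. They asked whether this principle learns every learnable class, and whether it does so with optimal or nearly optimal sample complexity.

The first question has a negative answer. Jafar, Asilis, and Dughmi proved this in the transductive model \cite{jafar2025}. Hou proved it in the PAC model \cite{hou2026}, with a countable class of DS dimension at most two on which the risk exceeds $1/(96e)$ with probability more than $1/(192e)$ at arbitrarily large sample sizes. Asilis, Dughmi, Sharan, Sun, Teng, and Wang independently found a PAC counterexample \cite{asilis2026}. They also ruled out weighted local regularization, in which the score is traded against the empirical risk.

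These theorems concern uniform guarantees, so the hard distribution may change with the sample size. They leave open that a well-chosen regularizer is always \emph{consistent}, meaning that its risk tends to zero under each fixed realizable distribution. For countable classes, including Hou's, this is true (Remark~\ref{rem:countable}). Our main theorem shows that in general the risk can remain equal to $1$ forever.

\begin{theorem}[Main theorem]\label{thm:main}
There is a Borel class $\Hcal$, on compact metrizable instance and label spaces, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\DSdim(\Hcal)=1$, and a Borel learner PAC learns $\Hcal$ with sample complexity $O(\varepsilon^{-1}\log(2/\delta))$.
\item For every Borel local regularizer $\psi$ there is one realizable distribution $D$ such that, in the hard form and for every choice of weights, $\psi$ induces a learner $A$ with
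\[
\Prb_{S\sim D^n}\bigl[L_D(A(S))=1\bigr]=1
\qquad\text{for every }n\ge1.
\]
\item Every local regularizer, Borel or not, hard or weighted, induces a learner whose supremal expected risk over finitely supported realizable distributions is $1$ at every sample size. This also holds for a countable subclass of $\Hcal$.
\end{enumerate}
\end{theorem}

Part (b) is the main assertion. Part (c) records that the same class also gives the PAC separation with no measurability assumption.

With finitely many labels, every learnable class is learned by empirical risk minimization, and the remaining question is the rate. Our second theorem determines it up to absolute constants.

\begin{theorem}[Finitely many labels]\label{thm:finite}
There are absolute constants $c,C>0$ such that the following hold for all integers $d,k\ge2$ and $n\ge d$.
\begin{enumerate}[label=(\alph*)]
\item There is a finite class with at most $k$ labels and DS dimension at most $d$ on which every local regularizer induces, in the hard form, a learner $A$ satisfying
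\[
\Prb_{S\sim D^n}\left[L_D(A(S))\ge c\min\left\{1,\frac dn\log\frac{kn}{d}\right\}\right]\ge c
\]
for some realizable $D$.
\item Every finite class with these parameters has a local regularizer whose hard learner has risk at most $C(d\log(kn/d)+\log(1/\delta))/n$ with probability at least $1-\delta$, for all realizable $D$ and $\delta\in(0,1)$.
\end{enumerate}
Consequently, for $\varepsilon$ and $\delta$ below an absolute constant, the sample complexity of the best hard local regularizer, in the worst case over these classes, is $\Theta\bigl((d\log(k/\varepsilon)+\log(1/\delta))/\varepsilon\bigr)$.
\end{theorem}

Part (b) is the classical bound for an arbitrary empirical risk minimizer. Part (a) says that dependence on the test point removes neither of its two logarithms, even if the regularizer is chosen knowing $n$.

In the class of Theorem~\ref{thm:main}, hypotheses are sequences and an instance is a sequence with some entries erased. At each coordinate we define a modification of the target. If the coordinate is visible in every training instance, the modification does not change which hypotheses fit which examples. If the coordinate is also erased in the test instance, the test instance stays the same but its label changes. Almost surely there are infinitely many such coordinates. For Theorem~\ref{thm:finite}, a binary construction gives the term $d\log(n/d)$, and a random hashing of Hou's tournament class gives the term $d\log k$.

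\section{Preliminaries}

Logarithms are natural and $\N=\{1,2,\ldots\}$. Let $\Hcal\subseteq\Ycal^{\Xcal}$. The risk of a predictor $g$ is $L_D(g)=\Prb_{(x,y)\sim D}[g(x)\ne y]$, and $D$ is realizable if some member of $\Hcal$ has risk zero. A learner has sample complexity $m(\varepsilon,\delta)$ if $\Prb_{S\sim D^n}[L_D(A(S))>\varepsilon]\le\delta$ for all realizable $D$ and all $n\ge m(\varepsilon,\delta)$.

For a sample $S$ of size $n$, let $L_S$ be the empirical risk and put
\[
V_j(S)=\{h\in\Hcal:L_S(h)\le j/n\},\qquad 0\le j\le n.
\]
Thus $V_0(S)$ is the version space, and $S$ is realizable if it is nonempty.

A finite nonempty set $P\subseteq\Ycal^d$ is a \emph{pseudo-cube} if each of its patterns has, for each $i\in[d]$, a neighbor in $P$ that differs from it exactly at coordinate $i$. The DS dimension is the largest $d$ for which the restriction of $\Hcal$ to some $d$ points contains a pseudo-cube. For binary classes it is the VC dimension. Fixing some coordinates of a pseudo-cube to the values of one of its patterns leaves a pseudo-cube on the other coordinates. By induction, $|P|\ge2^d$.

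\begin{definition}[Local regularization]\label{def:local}
A local regularizer is a function $\psi:\Hcal\times\Xcal\to\mathbb R_{\ge0}$. It induces $A$ in the \emph{hard} form if, for all nonempty realizable $S$ and all $x$, we have $A(S)(x)=h(x)$ for some minimizer $h$ of $\psi(\cdot,x)$ on $V_0(S)$. Given weights $\lambda(S,x)\ge0$, it induces $A$ in the \emph{weighted} form if $h$ is instead a minimizer on $\Hcal$ of
\[
h\longmapsto L_S(h)+\lambda(S,x)\,\psi(h,x).
\]
\end{definition}

As in \cite{asilis-open,hou2026}, a guarantee for $\psi$ must hold for every learner it induces. If a required minimum is not attained, no learner is induced, and we exclude such regularizers and weights from the statements above.

A \emph{selector} for $\psi$ assigns to each nonempty set $V$ of the form $V_j(S)$ and each $x$ a hypothesis $\varphi(V,x)\in V$, which minimizes $\psi(\cdot,x)$ on $V$ whenever the minimum exists. A learner \emph{follows} $\varphi$ if its prediction on a nonempty realizable sample is always one of the $n+1$ labels
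\begin{equation}\label{eq:candidates}
\Gamma_j(S,x)=\varphi(V_j(S),x)(x),\qquad 0\le j\le n.
\end{equation}
The index $j$ may depend on $S$ and $x$ in any way.

\begin{lemma}\label{lem:follow}
Let $\varphi$ be a selector for $\psi$. In the hard form and for every choice of weights, $\psi$ induces a learner that follows $\varphi$.
\end{lemma}

\begin{proof}
In the hard form, and when $\lambda(S,x)=0$, take $j=0$. Otherwise let $h$ minimize the weighted objective, and let $j$ be its number of training mistakes. Then $h$ minimizes $\psi(\cdot,x)$ on $V_j(S)$. So $\varphi(V_j(S),x)$ has the same score as $h$ and no more mistakes, and it also minimizes the objective.
\end{proof}

We call $\Hcal=\{h_f:f\in\Omega\}$ a Borel class if $\Omega$ is a Polish space and $(f,x)\mapsto h_f(x)$ is Borel. A regularizer is Borel if $(f,x)\mapsto\psi(h_f,x)$ is. We use three standard facts about Polish spaces $T$ and $\Omega$ and a Borel set $B\subseteq T\times\Omega$ with sections $B_t$.
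\begin{enumerate}[label=(M\arabic*)]
\item If each section has at most one point, then $B$ is the graph of a Borel function on a Borel subset of $T$ \cite[Theorem 18.10]{kechris}.
\item If each section is compact, then $t\mapsto B_t$ is a Borel map into the Polish space of compact subsets of $\Omega$ \cite[Theorem 28.8]{kechris}.
\item If each section is nonempty and $g:B\to\mathbb R$ is Borel, there is a universally measurable choice of a point of $B_t$ that minimizes $g(t,\cdot)$ whenever the minimum exists \cite[Proposition 7.50]{bertsekas}.
\end{enumerate}

\section{The completion class}

Let $\Ocal$ be the countable algebra of clopen subsets of $\{0,1\}^{\N}$. Let $G$ be the group of functions $\zeta:\Ocal\to\Ftwo$ such that $\zeta(O\cup O')=\zeta(O)+\zeta(O')$ whenever $O$ and $O'$ are disjoint. It is a closed subgroup of $\Ftwo^{\Ocal}$, so
\[
\Omega=G^{\N}
\]
is a compact metrizable group. An element of $\Omega$ is a countable array of bits. Listing these bits in a fixed order gives a continuous injection $\iota:\Omega\to\{0,1\}^{\N}$.

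For a closed set $K\subseteq\Omega$ and a point $\omega\in\Omega$, define a closed subgroup and an element of $G$ by
\[
G(K)=\{\zeta\in G:\zeta(O)=0\text{ whenever }O\cap\iota(K)=\varnothing\},
\qquad
\mathbf e_\omega(O)=\ind\{\iota(\omega)\in O\}.
\]
We need two properties:
\begin{align}
\omega\in K&\quad\Longrightarrow\quad 0\ne\mathbf e_\omega\in G(K),\label{eq:dirac}\\
K\cap K'=\varnothing&\quad\Longrightarrow\quad G(K)\cap G(K')=\{0\}.\label{eq:disjoint}
\end{align}
The first is immediate. For the second, compactness gives a clopen set $O_1$ that contains $\iota(K)$ and misses $\iota(K')$. Any $\zeta$ in both groups satisfies $\zeta(O)=\zeta(O\cap O_1)+\zeta(O\setminus O_1)=0$ for all $O$.

For $F\subseteq\N$, $f\in\Omega$, and $i\in\N$, put
\[
K_i(F,f)=\{\omega\in\Omega:\omega_j=f_j\text{ for all }j\in F\text{ with }j>i\}.
\]
Write $f\sim_F g$ if
\begin{equation}\label{eq:equivalence}
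f_i=g_i\ \text{ for all }i\in F,
\qquad
f_i-g_i\in G(K_i(F,f))\ \text{ for all }i\notin F.
\end{equation}
Since $K_i(F,f)$ depends on $f$ only through its entries in $F$, this is an equivalence relation. Each class $[f]_F$ is a coset of a closed subgroup, hence compact.

Let $\Xcal=(G\sqcup\{*\})^{\N}$ and $\Ycal=\Omega$. For $x\in\Xcal$, let $F_x=\{i:x_i=*\}$ be the set of erased coordinates. Let $x[f]\in\Omega$ be the sequence obtained by filling these coordinates from $f$. Define
\begin{equation}\label{eq:class}
h_f(x)=
\begin{cases}
x[f],& f\sim_{F_x}x[f],\\
f,&\text{otherwise},
\end{cases}
\qquad
\Hcal=\{h_f:f\in\Omega\}.
\end{equation}
In the second case the label names the hypothesis, a device from the first Cantor class \cite{daniely2015,daniely2014}. On the fully erased instance $h_f$ returns $f$, so we may identify $h_f$ with $f$.

The class is Borel. Indeed, for each $O\in\Ocal$ and $i\in\N$, the pairs $(F,f)$ for which $\iota(K_i(F,f))$ meets $O$ form the projection of a compact set. It follows that $f\sim_Fg$ is a closed condition on $(F,f,g)$.

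Call an example $(x,y)$ \emph{regular} if $x[y]=y$. The second case of Equation~\eqref{eq:class} can occur only when $x[f]\ne f$. Therefore
\begin{equation}\label{eq:block}
\{f:h_f(x)=y\}=[y]_{F_x}\qquad\text{if $(x,y)$ is regular},
\end{equation}
while an irregular example is fitted by no hypothesis other than $h_y$.

\begin{remark}[Attainment]\label{rem:attainment}
Each $V_j(S)$ is a finite union of finite intersections of compact sets, so it is compact. Hence all the minima in Definition~\ref{def:local} exist whenever $\psi(\cdot,x)$ is lower semicontinuous on $\Omega$. Theorem~\ref{thm:main} does not rest on a failure of attainment.
\end{remark}

\subsection{A dimension bound}

For a regular example $z=(x,y)$ and an instance $x'$, define
\[
\alpha(z,x')=\min\{i\in F_x\setminus F_{x'}:y_i\ne x'_i\}\in\N\cup\{\infty\}.
\]

\begin{lemma}[Pairs of examples]\label{lem:pair}
Let $z=(x,y)$ be regular and let $x'\in\Xcal$. There is at most one regular example $z'=(x',y')$ such that $(z,z')$ is realizable and $\alpha(z',x)\ge\alpha(z,x')$.
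\end{lemma}

\begin{proof}
Suppose that $y'$ and $y''$ are two such labels and that they differ at coordinate $b$. Both equal $x'$ outside $F_{x'}$, and both equal $y$ on $F_x\cap F_{x'}$. Hence $b\in F_{x'}\setminus F_x$. Put $a=\alpha(z,x')$, and note that $a\ne b$.

Suppose that $a<b$. A hypothesis $f$ fitting $z$ and $(x',y')$ has $f_a=y_a$ and $f\sim_{F_{x'}}y'$. Since $y'_a=x'_a$, this gives $y_a-x'_a\in G(K_a(F_{x'},y'))$. The same holds with $y''$ in place of $y'$. The sets $K_a(F_{x'},y')$ and $K_a(F_{x'},y'')$ prescribe different values at $b$, so they are disjoint. Equation~\eqref{eq:disjoint} gives $y_a=x'_a$, contrary to the definition of $a$.

Thus $b<a$. At least one of $y'_b$ and $y''_b$ differs from $x_b$. The corresponding example has $\alpha(\cdot,x)\le b<a$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:ds}
$\DSdim(\Hcal)=1$.
\end{corollary}

\begin{proof}
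The class has more than one member, so its dimension is at least one. Suppose that its restriction to $(x,x')$ contains a pseudo-cube. Each example that occurs in the pseudo-cube is paired there with at least two examples at the other instance. It is therefore regular, since an irregular example determines the hypothesis. Among all these examples, at either instance, choose one whose $\alpha$-value relative to the other instance is least. Its two partners contradict Lemma~\ref{lem:pair}.
\end{proof}

\subsection{A Borel PAC learner}

Theorem~\ref{thm:main}(b) concerns Borel regularizers, so the successful learner should be Borel too. Following Brukhim et al.\ \cite{brukhim2022}, we first restrict each instance to a finite menu of labels. We then use Pabbaraju's density bound in its orientation form \cite[Theorem 1 and Section 2.2]{pabbaraju2026}, which builds on \cite{hanneke2026}:

\begin{quote}
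For every finite $P\subseteq\Ycal^r$ of DS dimension at most $d$, there is a rule for predicting any one coordinate from the other $r-1$ that errs at no more than $d$ coordinates of each pattern in $P$.
\end{quote}

\begin{proposition}\label{prop:pac}
A Borel learner PAC learns $\Hcal$ with sample complexity $O(\varepsilon^{-1}\log(2/\delta))$.
\end{proposition}

\begin{proof}
We first define a prediction $\pi(z,x')$ from a single example $z=(x,y)$. If $z$ is irregular, it is $h_y(x')$. If $z$ is regular, it is the label in Lemma~\ref{lem:pair}, or $0$ if there is none. Realizability of a finite sample is a Borel condition by (M2), so $\pi$ is Borel by (M1). In every realizable pair of examples, at least one correctly predicts the other.

Take $2m$ examples. The first $m$ define the menus $\Lambda(x)=\{\pi(z_1,x),\ldots,\pi(z_m,x)\}$. In a realizable sample of size $m+1$, at most one example is predicted by none of the others. By exchangeability, a fresh label lies outside its menu with probability at most $1/(m+1)$.

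Of the remaining $m$ examples, keep those whose labels lie in their menus. If the test point is a kept instance, return its label. Otherwise, list the distinct kept instances and the test point in a fixed Borel linear order. Let $P$ be the set of restrictions of $\Hcal$ to this list whose labels all lie in the menus. Encoding each label by its first position in the menu makes $P$ a subset of some $[m]^r$, of DS dimension at most one. Predict with the rule quoted above, fixed in advance for each such subset, and return $0$ if no pattern matches the kept labels. The encoded set is a Borel function of the data, so this learner is Borel.

Condition on the menus, and consider the last $m$ examples together with the test example. Holding out any one of them whose label lies in its menu produces the same list and the same set $P$. At most one of these is mispredicted when held out. By exchangeability, the overall expected risk is at most $2/(m+1)$.

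Finally, amplify the confidence as in \cite{hlw1994}. With $m=\lceil8/\varepsilon\rceil$, one run has risk at most $\varepsilon/2$ with probability at least $1/2$. Make $\lceil\log_2(2/\delta)\rceil$ independent runs, and keep the best on $O(\varepsilon^{-1}\log(2/\delta))$ further examples. By the multiplicative Chernoff bound, its risk is at most $\varepsilon$ with probability at least $1-\delta$.
\end{proof}

\section{No Borel local regularizer is consistent on the class}

\subsection{Random erasures}

For $\theta\in\Omega$ and $F\subseteq\N$, let $x(\theta,F)$ be the instance obtained from $\theta$ by erasing the coordinates in $F$. The example $(x(\theta,F),\theta)$ is regular and is fitted by $h_\theta$. Let $D_\theta$ be its distribution when each index belongs to $F$ independently with probability $1/2$. As in Hou's hard distributions, all labels are equal.

For $u\in\N$, let $\theta^{(u)}$ be $\theta$ with its first $u$ entries replaced by $0$. Define $\sigma_u:\Omega\to\Omega$ by
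\[
(\sigma_u\theta)_u=\theta_u+\mathbf e_{\theta^{(u)}},
\qquad
(\sigma_u\theta)_i=\theta_i\quad(i\ne u).
\]
This map adds to coordinate $u$ a nonzero element that depends only on later coordinates. It is therefore a continuous involution that changes exactly coordinate $u$. By Fubini's theorem, it preserves the Haar probability measure on $\Omega$.

\begin{lemma}[Invisible modifications]\label{lem:invisible}
If $u\notin F$, then $(x(\theta,F),\theta)$ and $(x(\sigma_u\theta,F),\sigma_u\theta)$ are fitted by the same hypotheses. If $u\in F$, then $x(\sigma_u\theta,F)=x(\theta,F)$.
\end{lemma}

\begin{proof}
We have $\theta^{(u)}\in K_u(F,\theta)$. For $u\notin F$, Equation~\eqref{eq:dirac} therefore gives $\sigma_u\theta\sim_F\theta$, and Equation~\eqref{eq:block} gives the first claim. In the second case, the only changed coordinate is erased.
\end{proof}

\subsection{Correct predictions have disjoint translates}

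Fix a selector, integers $0\le j\le n$, and sets $F_1,\ldots,F_n,F\subseteq\N$. Let $S_\theta$ be the sample with examples $(x(\theta,F_l),\theta)$ for $l\in[n]$. With $\Gamma_j$ as in Equation~\eqref{eq:candidates}, define
\[
E=\{\theta:\Gamma_j(S_\theta,x(\theta,F))=\theta\},
\qquad
U=F\setminus(F_1\cup\cdots\cup F_n).
\]

\begin{lemma}[Disjoint translates]\label{lem:translates}
Let $\mu$ be a probability measure on $\Omega$ that is invariant under $\sigma_u$ for all $u\in U$, and suppose that $E$ is $\mu$-measurable. Then $\mu(E)\le1/(|U|+1)$. In particular, $\mu(E)=0$ if $U$ is infinite.
\end{lemma}

\begin{proof}
Put $\Gamma(\theta)=\Gamma_j(S_\theta,x(\theta,F))$. For $u\in U$, Lemma~\ref{lem:invisible} shows that replacing $\theta$ by $\sigma_u\theta$ changes neither $V_j(S_\theta)$ nor the test instance. Hence $\Gamma\circ\sigma_u=\Gamma$.

If $\omega\in E$, then $\Gamma(\omega)=\omega$. If $\omega\in\sigma_uE$, then $\Gamma(\omega)=\Gamma(\sigma_u\omega)=\sigma_u\omega$. The points $\omega$ and $\sigma_u\omega$, $u\in U$, are all distinct. So the sets $E$ and $\sigma_uE$, $u\in U$, are pairwise disjoint, and they have equal measure.
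\end{proof}

\subsection{Failure at every sample size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Corollary~\ref{cor:ds} and Proposition~\ref{prop:pac}.

For part (b), apply (M3) to the closed set of triples $(V,x,f)$ in which $V\subseteq\Omega$ is nonempty and compact and $f\in V$. This gives a universally measurable selector $\varphi$ for $\psi$. The maps $S\mapsto V_j(S)$ are Borel by Remark~\ref{rem:attainment} and (M2), so each $\Gamma_j$ is universally measurable.

Draw $\theta$ from Haar measure, and independently draw uniformly random subsets $F_1,\ldots,F_n,F$ of $\N$. Each index lies in $U$ independently with probability $2^{-n-1}$, so $U$ is almost surely infinite. Lemma~\ref{lem:translates} and Fubini's theorem show that, for almost every $\theta$,
\begin{equation}\label{eq:null}
\Prb_{S\sim D_\theta^n,\ (x,y)\sim D_\theta}\bigl[\Gamma_j(S,x)=y\bigr]=0.
\end{equation}
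There are countably many pairs $(n,j)$, so a single $\theta$ satisfies Equation~\eqref{eq:null} for all of them. Take $D=D_\theta$. For every $n$ and almost every $S\sim D^n$, all $n+1$ candidate labels are wrong at almost every test point. Every learner that follows $\varphi$ then has risk $1$, and Lemma~\ref{lem:follow} finishes part (b).

For part (c), obtain a selector $\varphi$ from a well-ordering of the class. Let $\Theta_J$ be the orbit of $0$ under the group generated by $\sigma_1,\ldots,\sigma_J$. This orbit is finite, by downward induction on the coordinate. Entries beyond $J$ remain zero. If the entries beyond $u$ take finitely many values on the orbit, then entry $u$ lies in the $\Ftwo$-span of finitely many elements.

Now draw $\theta$ uniformly from $\Theta_J$, and draw all erased sets uniformly from the subsets of $[J]$. Each $\sigma_u$ with $u\le J$ permutes $\Theta_J$. By Lemma~\ref{lem:translates}, the probability that some candidate label is correct is at most
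\[
(n+1)\,\E\frac1{N+1},\qquad N\sim\operatorname{Bin}(J,2^{-n-1}).
\]
Some fixed $\theta\in\Theta_J$ satisfies the same bound, and its distribution of examples is finitely supported. The bound tends to zero as $J\to\infty$, so Lemma~\ref{lem:follow} gives part (c). The argument is unchanged if $\Hcal$ is replaced by the countable subclass indexed by $\bigcup_J\Theta_J$.
\end{proof}

\begin{remark}[Uncountability is necessary]\label{rem:countable}
No countable class satisfies part (b). Score each hypothesis by its position in an enumeration. Only finitely many hypotheses precede the target, and each of them with positive risk is almost surely eliminated at some point. The hard learner therefore has risk zero from some sample size on.
\end{remark}

\section{The exact rate with finitely many labels}

In this section classes are finite and regularization is hard. Given $\psi$, order the hypotheses at $x$ by their scores, breaking ties by a fixed enumeration. Call this strict order $\prec_x$. The induced learner $A_\psi$ predicts with the $\prec_x$-least member of $V_0(S)$. All implicit constants are absolute.

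\subsection{Two labels}

Coupon-collector arguments give the factor $\log(1/\varepsilon)$ for proper learners \cite{bousquet2020}. To handle local regularizers, which may be improper, we make the version space identical under two targets that disagree at the missing coupon.

Fix $M\ge2$ and a finite $(M-1)$-regular bipartite graph with no four-cycle. For example, take two copies of $\mathbb Z/2^M\mathbb Z$ and join the left vertex $u$ to the right vertices $u+2^j$, $0\le j\le M-2$. The instances are the edges, together with one extra point $a_w$ for each vertex $w$. Let $R_w$ consist of $a_w$ and the edges at $w$, so that $|R_w|=M$. For a left vertex $u$ and a right vertex $v$, with $\sim$ denoting adjacency, put
\[
C_u=\{a_u\}\cup\bigcup_{v'\sim u}\bigl(R_{v'}\setminus\{uv'\}\bigr),
\qquad
C_v=R_v\cup\{a_{u'}:u'\sim v\}.
\]
Let $\mathcal B_M$ be the class of indicators of these sets.

\begin{lemma}\label{lem:binary}
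The class $\mathcal B_M$ has VC dimension at most two. For every edge $uv$, the concepts $C_u$ and $C_v$ disagree at $uv$. For either $w\in\{u,v\}$, they are exactly the concepts that agree with $C_w$ on $R_w\setminus\{uv\}$.
\end{lemma}

\begin{proof}
The sets $R_v$ for right vertices $v$, which we call cells, partition the instances other than the left points $a_u$. Each pair in a shattered triple lies in at least two concepts. Since the graph has no four-cycle, two left points lie in at most one concept, and so do two points of different cells. A shattered triple therefore lies in one cell $R_v$, or consists of two points of $R_v$ and one left point $a_u$. The first case is impossible because a concept that meets $R_v$ omits at most one of its points. The second needs three concepts that contain $a_u$ and meet $R_v$, but only $C_u$ and $C_v$ can do so.

The concepts containing $a_w$ are $C_w$ and the concepts $C_{w'}$ with $w'\sim w$. On $R_w$, such a neighbor differs from $C_w$ exactly at $ww'$. This proves the remaining claims.
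\end{proof}

\begin{proposition}\label{prop:binary}
For $n\ge d\ge2$ there is a finite binary class of VC dimension at most $d$ such that, for every $\psi$, some realizable distribution makes the risk of $A_\psi$ on $n$ examples $\Omega((d/n)\log(2n/d))$ with probability at least $1/512$.
\end{proposition}

\begin{proof}
Put $r=\lfloor d/2\rfloor$ and $t=n/r\ge2$. Let $M\ge2$ be the largest integer with $M\log(2M-2)\le t$. Take $r$ disjoint copies of the domain of $\mathcal B_M$, and let a hypothesis choose one concept in each copy. This class has VC dimension at most $2r$.

Choose vertices $w_1,\ldots,w_r$ independently and uniformly. The target uses $C_{w_i}$ in copy $i$, and the marginal is uniform on the $rM$ points of the sets $R_{w_i}$. A given one of these points is missed by the sample with probability $p=(1-1/(rM))^n$. Since $t<(M+1)\log(2M)$ and $2M\le4^{M-1}$,
\[
\frac1{32M}\le(2M)^{-\frac{M+1}{M-1}}\le e^{-t/(M-1)}\le p\le e^{-t/M}\le\frac1{2(M-1)}.
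\]
Let $E_i$ be the event that exactly one point of $R_{w_i}$ is missed and that this point is an edge. Two given points are both missed with probability at most $p^2$, so
\[
\Prb[E_i]\ge(M-1)\bigl(p-(M-1)p^2\bigr)\ge\frac{(M-1)p}{2}\ge\frac1{128}.
\]

For each edge $uv$, fix a bijection between $R_u\setminus\{uv\}$ and $R_v\setminus\{uv\}$. On $E_i$, replace $w_i$ by the other endpoint of the missed edge, move the sample points of copy $i$ through the bijection, and relabel them by the new target. This is a probability-preserving involution of $E_i$. By Lemma~\ref{lem:binary}, it preserves the version space and flips the correct label of the missed edge. So, conditionally on $E_i$, the learner errs at that edge with probability $1/2$.

Let $Z\in[0,1]$ be the fraction of copies in which $E_i$ and this error both occur. Then $\E Z\ge1/256$, so $Z\ge1/512$ with probability at least $1/512$. The same holds for some fixed target. The risk is at least $Z/M$. Finally, $t<4M^2$ gives $1/M\ge\log(2M-2)/t=\Omega(\log(2t)/t)$, and $2n/d\le t\le3n/d$.
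\end{proof}

\begin{remark}[One binary class for all sample sizes]\label{rem:oneclass}
Place the classes $\mathcal B_M$, $M\ge2$, on disjoint domains and extend each concept by zero. A shattered set lies within one domain, so the union has VC dimension at most two. On $E_1$ the sample contains the positive point $a_{w_1}$, which eliminates all concepts from the other domains. Hence, on this one countable class, every local regularizer induces a learner with worst-case risk $\Omega(\log n/n)$, with constant probability, at every $n\ge2$. The optimal rate is $O(1/n)$ \cite{hanneke2016}.
\end{remark}

\subsection{Colored tournaments}

We now adapt Hou's tournament class and his cyclic-triangle argument \cite{hou2026}. We make two changes. A random active set slows the elimination of competitors, and a coloring reduces the number of labels.

Fix $Q\ge3$ and $n\ge4\log(16Q)$. An instance is a triple $x=(W,\tau,\chi)$, where $W\subseteq[Q]$, $\tau$ is a tournament on $[Q]$, and $\chi:[Q]\to[k]$. Each edge $uv$ of the complete graph gives the hypothesis
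\[
h_{uv}(x)=\chi(\head_\tau(uv)).
\]
We use two kinds of coloring. In the \emph{plain} case, $Q\le k$, $\chi$ is the identity, and we set $\kappa=0$. In the \emph{hashed} case, $k\ge3$, $\chi$ is uniformly random, and we set $\kappa=1/k$. Put
\[
p=\frac1{16Q},\qquad\gamma=1-p^{1/n},\qquad\rho=\frac{2\gamma}{1-\kappa}.
\]
Since $s/2\le1-e^{-s}\le s$ for $s\in[0,1]$,
\begin{equation}\label{eq:rho}
\frac{\log(16Q)}{n}\le2\gamma\le\rho\le3\gamma\le\frac34.
\end{equation}

Define a distribution $\mu$ on instances as follows. Each vertex enters $W$ independently with probability $\rho$. An edge with exactly one endpoint in $W$ points into $W$, and all other edges are oriented by independent fair coins. The coloring is independent of $(W,\tau)$.

For an ordered pair $(u,v)$, let $B_{uv}$ be the event that $u,v\in W$ and $u\to v$. Then $\mu(B_{uv})=\rho^2/2$. Given $B_{uv}$, the hypotheses $h_{vw}$ with $w\notin\{u,v\}$ disagree with $h_{uv}$ independently, each with probability $(\rho/2)(1-\kappa)=\gamma$. An edge not containing $v$ agrees with $h_{uv}$ with conditional probability $\kappa$.

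For an ordered triple of distinct vertices, let $T_{uvw}$ be the event that $u,v,w$ lie in $W$, have distinct colors, and satisfy $u\to v\to w\to u$. Then
\[
\mu(T_{uvw})=\frac{\rho^3}{8}(1-\kappa)(1-2\kappa)\ge\frac{\rho^3}{36}.
\]
Call a distribution $\nu$ on instances \emph{faithful} if $|\nu(E)-\mu(E)|\le\mu(E)/(10n)$ for all events $E$ of the forms
\begin{equation}\label{eq:events}
\begin{gathered}
B_{uv},\qquad T_{uvw},\qquad B_{uv}\cap\{h_{vw}=h_{vw'}=h_{uv}\},\\
B_{uv}\cap\{h_f=h_{uv}\},\qquad B_{uv}\cap\{h_f\ne h_{uv}\},
\end{gathered}
\end{equation}
where $u,v,w,w'$ are distinct vertices and $f\ne uv$ is an edge. In particular, $\mu$ is faithful. The last kind of event shows that distinct edges give distinct hypotheses on the support of a faithful distribution.

\begin{lemma}[A single surviving competitor]\label{lem:tournament}
Restrict the class to the support of a faithful distribution $\nu$. For every $\psi$, some realizable distribution makes the risk of $A_\psi$ on $n$ examples $\Omega(\log(16Q)/n)$ with probability $\Omega(1)$.
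\end{lemma}

\begin{proof}
Let $D_{uv}$ be $\nu$ conditioned on $B_{uv}$ and labeled by $h_{uv}$. Passing from $\mu$ to $\nu$ changes each conditional agreement or disagreement probability in Equation~\eqref{eq:events} by a factor whose $n$th power lies in $[1/2,2]$. Fix $w\notin\{u,v\}$. The edge $vw$ survives the sample with probability at least $p/2$. It survives together with a given other competitor $vw'$ with probability at most $2p^2$. A given edge not containing $v$ survives with probability at most $2\kappa^n$, and $\kappa^n\le e^{-n}\le(16Q)^{-4}$. Hence
\[
\Prb_{S\sim D_{uv}^n}\bigl[V_0(S)=\{h_{uv},h_{vw}\}\bigr]
\ge\frac p2-2Qp^2-Q^2\kappa^n\ge\frac p4.
\]

Let $Z_{uv}$ be the risk of $A_\psi(S)$ if the version space has this form for some $w$, and zero otherwise. With this version space, errors occur only where $h_{vw}\ne h_{uv}$, so $Z_{uv}\le2\gamma\le\rho$. An error does occur at every $x\in T_{uvw}$ with $vw\prec_xuv$. Since $\nu(B_{uv})\le\rho^2$,
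\[
\E Z_{uv}\ge\frac{p}{4\rho^2}\sum_{w\notin\{u,v\}}\nu\bigl(T_{uvw}\cap\{x:vw\prec_xuv\}\bigr).
\]
The event $T_{uvw}$ is unchanged by cyclic rotation of the triple. At each $x$, at least one of $vw\prec_xuv$, $wu\prec_xvw$, and $uv\prec_xwu$ holds. Averaging over the $Q(Q-1)$ ordered pairs therefore gives a pair with
\[
\E Z_{uv}\ge\frac{p}{4\rho^2}\cdot\frac{Q-2}{3}\cdot\frac{\rho^3}{72}\ge c_1\rho,
\qquad c_1=\frac1{41472}.
\]
As $Z_{uv}\le\rho$, we have $Z_{uv}\ge c_1\rho/2$ with probability at least $c_1/2$. Equation~\eqref{eq:rho} completes the proof.
\end{proof}

\subsection{Hashing keeps the dimension small}

To obtain the term $d\log k$, we need $Q=k^{\Omega(d)}$ vertices but only $k$ colors. This is possible if the domain is small and each instance has its own random coloring.

\begin{lemma}[Random colorings]\label{lem:hash}
Let $d$ exceed a sufficiently large absolute constant, let $k\ge2^{64}$, and put $b=\lfloor d/16\rfloor$. Suppose that $m,Q\le k^{b/8}$. Fix $m$ tournaments on $[Q]$ and give them independent uniform colorings by $[k]$. With probability at least $3/4$, the edge class on these $m$ instances has DS dimension less than $d$.
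\end{lemma}

\begin{proof}
A choice of $d$ of the instances gives each vertex a color vector in $[k]^d$. Call two distinct vertices \emph{close} if their vectors agree in at least $b$ coordinates. A fixed pair is close with probability at most $2^dk^{-b}\le k^{-b/2}$, since $b\ge d/32$. These events are independent along the edges of a forest, because the corresponding differences of color vectors modulo $k$ are independent. So the probability that some choice of $d$ instances has a forest of $d$ close pairs is at most
\[
\bigl(mQ^2k^{-b/2}\bigr)^d\le k^{-bd/8}\le\frac14.
\]
Assume that there is no such forest, and fix $d$ instances. Their closeness graph has at most $2d$ nonisolated vertices, and each of its components has at most $d$ vertices.

Suppose that the restriction to these instances contains a pseudo-cube $P$. Passing to a component, we may assume that $P$ is connected under the neighbor relation. We claim that each $y\in P$ is within Hamming distance $d/4$ of the color vector of some vertex.

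Let the edge $uv$ realize $y$. At least $2^b>\binom{2d+2}{2}$ patterns of $P$ agree with $y$ outside the first $b$ coordinates. One of them is therefore realized by an edge $ww'$ in which $w$ is isolated and $w\notin\{u,v\}$. At a coordinate beyond the first $b$ where $w$ is the head of $ww'$, the color of $w$ equals that of $u$ or $v$. Since $w$ is isolated, there are fewer than $2b$ such coordinates. At every other coordinate beyond the first $b$, the pattern $y$ equals the color of $w'$. Thus $y$ is within distance $3b\le d/4$ of the vector of $w'$. Fix such a vertex for each $y$ and call it the center of $y$.

The centers of neighboring patterns have vectors at distance at most $d/2+1$, so they are equal or close. Since $P$ is connected, there are at most $d$ centers in total.

Now start at any pattern of $P$. For $i=1,\ldots,d$, flip a fair coin, and on heads move to a neighbor in coordinate $i$. The final value of coordinate $i$ is set at step $i$, and the two outcomes give different values. Conditionally on the past, this value differs from any prescribed color with probability at least $1/2$. The final distance from a fixed vector therefore stochastically dominates $\operatorname{Bin}(d,1/2)$. By Hoeffding's inequality, it is at most $d/4$ with probability at most $e^{-d/8}$. The final pattern always has a center, so $de^{-d/8}\ge1$. This is false for large $d$.
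\end{proof}

\begin{proposition}\label{prop:labels}
Let $d\ge2$, $k\ge2^{64}$, and $16\le n\le dk$. There is a finite class with at most $k$ labels and DS dimension at most $d$ such that, for every $\psi$, some realizable distribution makes the risk of $A_\psi$ on $n$ examples $\Omega(\min\{1,(d/n)\log k\})$ with probability $\Omega(1)$.
\end{proposition}

\begin{proof}
Let $d_0$ be a large absolute constant and $b=\lfloor d/16\rfloor$. Put
\[
Q=\min\bigl\{\lfloor e^{n/4}/16\rfloor,\,Q_0\bigr\},
\qquad
Q_0=\begin{cases}k,&d<d_0,\\ \lfloor k^{b/8}\rfloor,&d\ge d_0.\end{cases}
\]
Then $Q\ge3$, $n\ge4\log(16Q)$, and $\log(16Q)=\Omega(\min\{n,d\log k\})$. By Lemma~\ref{lem:tournament}, it suffices to find a faithful distribution on whose support the class has DS dimension at most $d$.

If $d<d_0$, use the plain case with $\nu=\mu$. The image of $h_{uv}$ is $\{u,v\}$. A class whose hypotheses have distinct images of size at most two has DS dimension at most two \cite[Lemma 3.2]{hou2026}.

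If $d\ge d_0$, use the hashed case, and let $\nu$ be the empirical distribution of $m$ independent draws from $\mu$. There are at most $3Q^4$ events in Equation~\eqref{eq:events}, and $\log Q\le n$. Each event has probability at least $\rho^3/(36k)\ge1/(36kn^3)$. By the multiplicative Chernoff bound, some $m=O(kn^6)$ makes $\nu$ faithful with probability at least $3/4$. Since $n\le dk$, we have $m=O(d^6k^7)$, so $m\le k^{b/8}$ when $d_0$ is large enough. The colorings are independent of the tournaments, so Lemma~\ref{lem:hash} gives the dimension bound with probability at least $3/4$. Some outcome has both properties.
\end{proof}

\subsection{Matching bounds}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $k<2^{64}$ or $n>dk$, then $\log(kn/d)=O(\log(2n/d))$. If $n<16$, then $d/n=\Omega(1)$. In these cases part (a) follows from Proposition~\ref{prop:binary}. Otherwise, use whichever of Propositions~\ref{prop:binary} and~\ref{prop:labels} gives the larger bound, noting that $\log(kn/d)\le\log k+\log(2n/d)$.

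For part (b), score hypotheses by their positions in an enumeration. The induced learner outputs a member of the version space. The Natarajan dimension is at most the DS dimension, so by \cite{haussler-long} the number of restrictions of the class to $2n$ points is at most
\[
\sum_{i\le d}\binom{2n}{i}\binom k2^i\le\left(\frac{2enk^2}{d}\right)^d.
\]
The double-sampling bound \cite{blumer1989}, applied to the error sets, shows that the version space contains a hypothesis of risk above $\varepsilon$ with probability at most $2(2enk^2/d)^d\,2^{-\varepsilon n/2}$. This gives part (b) and the upper bound on sample complexity.

For the lower bound on sample complexity, take $n=\lceil(c/8)\,d\log(k/\varepsilon)/\varepsilon\rceil$. When $\varepsilon$ is small, $n/d\ge\varepsilon^{-1/2}$, so $\log(kn/d)\ge\frac12\log(k/\varepsilon)$. The risk threshold in part (a) is then at least $\min\{c,2\varepsilon\}>\varepsilon$. Thus $n$ examples do not suffice when $\delta<c$. The remaining term $\Omega(\log(1/\delta)/\varepsilon)$ is a lower bound for every learner on a nontrivial binary class \cite{blumer1989}.
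\end{proof}

\section{Discussion}

Under the distribution of Theorem~\ref{thm:main}(b), every training label is the name of the target. A local regularizer cannot use this information, because its candidate predictions depend only on the test point and on which hypotheses fit which examples. Sample-dependent weights can read the labels, but they only choose among $n+1$ candidates, all of which are wrong. The same proof applies to every universally measurable selector and to plurality votes of the resulting learners on subsamples. Hiding the target from a single instance is also the idea behind the secret-sharing construction of \cite{jafar2025}.

Theorem~\ref{thm:finite} answers the sample-complexity question of \cite{asilis-open} for finite label sets. At constant confidence, the worst-case loss relative to the optimal learner is a factor of order $\log(k/\varepsilon)$. By Remark~\ref{rem:oneclass}, the factor $\log(1/\varepsilon)$ already appears on one binary class of VC dimension at most two.

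We have not determined the finite-label rate for weighted regularizers or for $d=1$. We also do not know whether a form of Theorem~\ref{thm:main}(b) holds for non-Borel scores, whose risk may be undefined. Neither theorem concerns the unsupervised regularizers of \cite{asilis-regularization}, whose scores depend on the training instances.

\section{Conclusion}

The completion class has DS dimension one and a Borel learner with sample complexity $O(\varepsilon^{-1}\log(2/\delta))$. Yet every Borel local regularizer, hard or weighted, induces a learner with risk $1$ at all sample sizes under one realizable distribution. With $k\ge2$ labels and DS dimension $d\ge2$, the worst-case sample complexity of hard local regularization is $\Theta((d\log(k/\varepsilon)+\log(1/\delta))/\varepsilon)$, the same as that of arbitrary empirical risk minimization.

\end{document}
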